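\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Est}{\mathrm{Est}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Local Backdoor Mitigation for Polynomials on Convex Bodies:\\
Moment-Map Identities, Random Segments, and the Optimal Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

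\begin{document}
\maketitle

%==========================================================
\begin{abstract}
A regression model supplied by an untrusted party may be accurate on most
inputs and adversarial on the rest. When the ground truth is close to a
polynomial of degree $d$ on a convex body in $\R^n$, the prediction at a given
input can be recovered from a few correlated queries to the model. The
mitigator of Goldwasser, Shafer, Vafa and Vaikuntanathan does this at the
price of multiplying the error by a factor of order $n^d$. This raises two
questions: what the correct factor is at ordinary inputs, and whether a number
of queries independent of the dimension can attain it.

We show that the correct exponent is $d/2$, for every convex body and every
degree. For each $\gamma>0$ and each corruption level below $1/2$, a constant
number of nonadaptive queries gives the factor $O(n^{d/2+\gamma})$. The bound
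holds at every point of an ellipsoid that does not depend on the model and
misses only an $\exp(-n^{\Omega(1)})$ fraction of the body. A factor of order
$n^{d/2}$ is necessary on every body, even with unlimited queries, and an
exceptional set cannot be avoided. The proof rests on a trace bound for the
Fisher information of a smoothed log-concave measure, which we derive in
moment-map coordinates. The bound provides a Euclidean norm in which the body
has typical radius about $\sqrt n$, while every direction can be followed
approximately, for a constant distance, by a random segment of nearly uniform
points. A recursion of bounded depth removes the approximation error. Our
bounds concern queries and accuracy; running time is not analysed.
\end{abstract}

\noindent\textbf{Keywords}: Backdoor mitigation, Self-correction, Convex
bodies, Moment map, Fisher information

%==========================================================
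\section{Introduction}\label{sec:intro}
%==========================================================

The developer of a machine-learning model can plant a backdoor that controls
its output on selected inputs and is computationally
undetectable~\cite{GKVZ}. Goldwasser, Shafer, Vafa and
Vaikuntanathan~\cite{GSVV} showed that such a backdoor can sometimes be
removed without being found. Their \emph{local mitigators} treat the model as
a black box. Given an input $x^*$, they query the model at correlated points,
each of which is distributed like a fresh input, and extrapolate the answers
to $x^*$. The attacker cannot spoil many of these answers without losing
average accuracy.

The richest class for which~\cite{GSVV} gives a local mitigator consists of
ground truths close to a polynomial $h$ of degree $d$, with inputs uniform on
a convex body $K\subset\R^n$. Here extrapolation is expensive. If the model is
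within $\delta$ of $h$ on most of $K$, the mitigated prediction is only
guaranteed to be within $O(nd^2)^d\,\delta$ of $h(x^*)$. The same paper shows
that a loss of $n^{\Omega(d)}$ is necessary in a related exact-recovery
setting.

The order $n^d$ is forced at special points, such as the apex of a cone. A
dimension count suggests that it is far too large at ordinary points. If $\mu$
is the uniform measure on $K$, then expansion in an orthonormal basis gives
\begin{equation}\label{eq:count}
 \int_K\ \sup_{\deg h\le d}\frac{h(x^*)^2}{\|h\|_{L^2(\mu)}^2}\ \dd\mu(x^*)
 =\binom{n+d}{d}.
\end{equation}
The natural target is therefore $n^{d/2}$. The direct way to
exploit~\eqref{eq:count} is to learn all the coefficients of $h$, which is the
cost that local mitigation is meant to avoid. We ask whether the same exponent
can be reached with a constant number of queries, on an arbitrary convex body.

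The obstacle is the boundary. A uniform point can move only about a $1/n$
fraction of the way towards $x^*$ before its distribution ceases to resemble
$\mu$, whereas the target requires a $1/\sqrt n$ fraction. A longer step has
to be bent along the boundary, and it then extrapolates to the wrong point.
For a nonlinear polynomial, the errors caused by independent bendings do not
average out. They can be corrected recursively, provided that \emph{every}
direction can be followed with little bending. This must be arranged in a norm
in which typical points of $K$ still have length about $\sqrt n$.

We prove that such a norm always exists. Let $X$ have a smooth, strongly
log-concave density, let $G$ be an independent standard Gaussian, and let $J$
and $S$ be the Fisher information matrix and the covariance matrix of $X+G$.
Our main analytic result is
\begin{equation*}
 \tr(JSJ)\le 5L^2n,
\end{equation*}
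where $L$ is logarithmic in the dimension and in the convexity parameter. We
apply it in a linear position of $K$ in which $J$ is a small multiple of the
identity. Smallness of $J$ gives nearly straight steps in all directions, and
the trace bound gives the radius. A robust recursion then yields the factor
$O(n^{d/2+\gamma})$ with constantly many queries, for any fraction of
corrupted inputs below $1/2$.

A matching lower bound shows that this determines the exponent on every convex
body, outside an exceptional set that the attacker cannot influence. We do not
remove the factor $n^\gamma$, although it becomes polylogarithmic with
$n^{o(1)}$ queries. We also make no claim about running time: the query points
are generated with optimal transport maps that depend on $K$ and $x^*$.

Section~\ref{sec:model} states the problem, the main theorem and the lower
bounds. Sections~\ref{sec:moment} and~\ref{sec:fisher} prove the trace bound.
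Section~\ref{sec:segments} constructs the norm and the random segments, and
Section~\ref{sec:error} analyses the mitigator.

\paragraph{Other related work.}
Self-correction goes back to~\cite{BLR}. Correctors for polynomials over
finite fields that tolerate an error fraction close to $1/2$ appear
in~\cite{GS}, and local correction over the Boolean cube is studied
in~\cite{ABPSS}. In these settings the uncorrupted values are exact, so there
is no error to amplify. Approximate self-correction of real polynomials is
used in the low-degree test of~\cite{ABFKY}. Our weighting of decoded segments
is a form of generalized minimum distance decoding~\cite{Forney}.

Moment maps for general measures were constructed in~\cite{CEK}, and the
associated diffusion operator and Stein kernel are developed
in~\cite{Klartag,KK,Fathi}. We recall a sum-of-squares computation and a
density statement like those of Section~\ref{sec:moment} from an announced
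proof of the logarithmic Brunn--Minkowski conjecture, attributed to OpenAI. We
do not have a verified reference for it. We claim no novelty for that section
and give its proofs in full.

%==========================================================
\section{Problem setup and main result}\label{sec:model}
%==========================================================

Let $K\subset\R^n$, $n\ge2$, be a convex body and let $\mu$ be the uniform
probability measure on it. The problem is affinely invariant, so we assume
that $\mu$ has mean zero and identity covariance. Then $K$ contains the
Euclidean unit ball~\cite{KLS}. A measurable model $f:K\to\R$ is
\emph{$(\delta,\varepsilon)$-close} to a polynomial $h$ if
\begin{equation}\label{eq:close}
 \mu\{x:\ |f(x)-h(x)|>\delta\}\le\varepsilon .
\end{equation}
In the setting of~\cite{GSVV}, both $f$ and $h$ predict the population labels
within $\delta_0$, except with probability $\varepsilon_0$. This
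implies~\eqref{eq:close} with $\delta=2\delta_0$ and
$\varepsilon=2\varepsilon_0$. We extend $f$ by zero outside $K$.

A \emph{local mitigator} is a randomized procedure that is given $K$, $d$,
$\delta>0$, $\varepsilon$, a failure probability $\beta\in(0,1/2)$ and a point
$x^*$. It queries $f$ and returns a number $\hat y$. It has
\emph{amplification} $A$ at $x^*$ if
\[
 \Prob\bigl(|\hat y-h(x^*)|\le A\delta\bigr)\ge1-\beta
\]
whenever $\deg h\le d$ and~\eqref{eq:close} holds. The model may depend on
$x^*$. The mitigator is \emph{nonadaptive} if its query points do not depend
on $f$. For a centred ellipsoid $\Ecal$, we write $\|\cdot\|_\Ecal$ for the
norm whose unit ball is $\Ecal$.

\begin{theorem}[Local mitigation on every convex body]\label{thm:main}
Let $d\ge1$ and $0\le\varepsilon<1/2$. There are $C,c,\eta_0>0$, depending
only on $d$ and $\varepsilon$, with the following property. For every $n$,
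every $K$ and every $\eta\in(0,\eta_0]$ there are a centred ellipsoid $\Ecal$
and a nonadaptive local mitigator such that:
\begin{enumerate}
\item[(a)] \textbf{Coverage.} $\mu(\Ecal)\ge1-Ce^{-c/\eta}$.
\item[(b)] \textbf{Queries.} The mitigator makes at most
$C^{\,1+\log n/\log(1/\eta)}\log(1/\beta)$ queries.
\item[(c)] \textbf{Accuracy.} At every $x^*\in\R^n$ it has amplification
\[
 C\,\bigl(\eta^{-5}\sqrt n\,\log(n/\eta)\bigr)^d\,\bigl(1+\|x^*\|_\Ecal\bigr)^d .
\]
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:proof-main}.

\begin{corollary}[Constantly many queries]\label{cor:constant}
Fix $d$, $\varepsilon<1/2$ and $\gamma>0$. On every convex body,
$O(\log(1/\beta))$ queries give amplification $O(n^{d/2+\gamma})$ at all
points of an ellipsoid of measure at least $1-C\exp(-cn^{\gamma/(6d)})$.
Alternatively, $n^{o(1)}\log(1/\beta)$ queries give amplification
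$O(n^{d/2}\log^{6d}n)$ at all points of an ellipsoid of measure at least
$1-Cn^{-c}$. All constants are independent of $n$ and $K$.
\end{corollary}

\begin{proof}
Take $\eta=\min(\eta_0,n^{-\gamma/(6d)})$ in the first case and
$\eta=\min(\eta_0,1/\log n)$ in the second.
\end{proof}

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $0<\varepsilon<1/2$, and let a mitigator with any number of queries have
amplification $A$ at $x^*$.
\begin{enumerate}
\item[(a)] On every body, $A\ge(\sqrt\varepsilon\,|x^*|)^d$. Hence
$A\ge(c_0\sqrt{\varepsilon n})^d$ for all $x^*$ outside a set of measure at
most $e^{-c_0\sqrt n}$, where $c_0>0$ is universal.
\item[(b)] If $K$ is a cone with apex $x^*$, then
$A\ge(n/\log(1/\varepsilon))^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $f=0$ is $(\delta,\varepsilon)$-close to $h$, it is also close to $-h$.
Since $\beta<1/2$, this forces $A\delta\ge|h(x^*)|$. For~(a), with
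$x^*\neq0$, take $h(x)=\delta(\sqrt\varepsilon\,x\cdot x^*/|x^*|)^d$ and use
Chebyshev's inequality. The second statement follows from the small-ball
estimate $\mu\{|x|\le c_0\sqrt n\}\le e^{-c_0\sqrt n}$ of~\cite{Paouris}.
For~(b), let $a$ be the affine function that equals $1$ at the apex and $0$ on
the base. Then $\mu\{a>s\}=(1-s)_+^n\le e^{-ns}$ for $s\ge0$, so we may take
$h=\delta(na/\log(1/\varepsilon))^d$.
\end{proof}

\begin{remark}[The exceptional set]
Part~(b) shows that any improvement of the exponent $d$ that is valid for all
bodies must exclude some inputs. The ellipsoid in Theorem~\ref{thm:main} is
fixed before the model is chosen. An attacker who targets a particular
$x^*\in\Ecal$ is therefore subject to the stated bound at that point.
\end{remark}

%==========================================================
\section{The moment-map identities}\label{sec:moment}
%==========================================================

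In this section $\pi=e^{-\varphi}\dd x$ is a centred probability measure on
$\R^n$, where $\varphi$ is smooth and
$\kappa'I\preceq\nabla^2\varphi\preceq I$ for some $\kappa'>0$. Expectations
are taken under $\pi$, and repeated indices are summed. We represent functions
approximately as double divergences of symmetric matrix fields, and we bound a
weighted norm of those fields.

\subsection{Moment coordinates}
There is a smooth convex function $\psi$ on $\R^n$ such that
$e^{-\psi}\dd\theta$ is a probability measure, $\nabla\psi$ is a
diffeomorphism of $\R^n$ that pushes this measure to $\pi$, and
$0\prec\nabla^2\psi\preceq I/\kappa'$. Existence is proved in~\cite{CEK}, the
Hessian bound is~\cite[Corollary~2.4]{Fathi}, and smoothness follows from the
regularity theory for transport between positive densities on
$\R^n$~\cite{CEF}. We regard functions of $\theta$ as functions of
$x=\nabla\psi(\theta)$. The symbols $\partial_i$ and $\nabla$ refer to $x$
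from now on. Define
\[
 D_i=\frac{\partial}{\partial\theta_i},\qquad
 \tau_{ij}=D_iD_j\psi,\qquad T_{ijk}=D_iD_jD_k\psi,\qquad
 D_i^*=x_i-D_i .
\]
Then $D_i=\tau_{ij}\partial_j$, and the $D_i$ commute. Integration by parts in
$\theta$ shows that $D_i^*$ is the formal adjoint of $D_i$ in $L^2(\pi)$.
Moreover,
\begin{equation}\label{eq:commutator}
 D_jD_l^*=\tau_{jl}+D_l^*D_j .
\end{equation}
The operator
$\Lambda a:=D_i^*\partial_ia=x\cdot\nabla a-\tr(\tau\nabla^2a)$ satisfies
\begin{equation}\label{eq:dirichlet}
 \E[b\,\Lambda a]=\E[\nabla a\cdot\tau\nabla b]
\end{equation}
for smooth $a$ and $b$, one of which has compact support. In the identity
$\E[D_ia]=\E[x_ia]$ we may take $a=\partial_i\varphi$ by a cutoff argument,
because $\tau$ and $\nabla^2\varphi$ are bounded. This gives
\begin{equation}\label{eq:trace-n}
 \E\tr(\tau\nabla^2\varphi)=\E[x\cdot\nabla\varphi]=n .
\end{equation}

\begin{lemma}[Differentiated Monge--Amp\`ere equation]\label{lem:MA}
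Let $Q_{ik}=(\tau^{-1})_{ac}(\tau^{-1})_{be}T_{abi}T_{cek}$. With $\Lambda$
acting entrywise,
\[
 \tau\,\nabla^2\varphi\,\tau=\tau-\Lambda\tau-Q .
\]
\end{lemma}

\begin{proof}
The change-of-variables formula reads $\varphi=\psi+\log\det\tau$. Applying
$D_kD_i$ gives
\[
 (\tau\nabla^2\varphi\,\tau)_{ik}+\partial_j\varphi\,D_j\tau_{ik}
 =\tau_{ik}+(\tau^{-1})_{ab}D_aD_b\tau_{ik}-Q_{ik}.
\]
By~\eqref{eq:dirichlet},
$-\Lambda=\partial_jD_j-\partial_j\varphi\,D_j
=(\tau^{-1})_{ab}D_aD_b-\partial_j\varphi\,D_j$, and the claim follows.
\end{proof}

\subsection{A sum-of-squares identity}
For $g\in C_c^\infty(\R^n)$ put
\[
 B_g:=\tau\,\nabla^2g\,\tau,\qquad w_g:=\Lambda(\Lambda-1)g .
\]

\begin{proposition}[Double divergence and weighted bound]\label{prop:sos}
For every smooth function $a$ and every vector $e\in\R^n$,
\begin{align}
 \E[a\,w_g]&=\E\tr(\nabla^2a\,B_g),\label{eq:divdiv}\\
 \E\tr\bigl(\nabla^2\varphi\,B_g\tau^{-1}B_g\bigr)
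 &\le\E\bigl(w_g-e\cdot\nabla\varphi\bigr)^2.\label{eq:weighted}
\end{align}
\end{proposition}

\begin{proof}
Write $F=\nabla^2g$ and $P=\nabla^3g$. Put $u_i=D_i(\Lambda-1)g$ and
$U_{ij}=D_ju_i$. The matrix $U$ is symmetric, and all these fields have
compact support. Differentiating the formula for $\Lambda g$ gives
\begin{equation}\label{eq:u}
 u_i=x_l(\tau F)_{il}-T_{ikl}F_{kl}-\tau_{ik}D_lF_{kl}=D_l^*(\tau F)_{il}.
\end{equation}
Hence $\E[a\,w_g]=\E[u_i\,\partial_ia]=\E[(\tau F)_{il}\,D_l\partial_ia]$,
which is~\eqref{eq:divdiv}.

The integrands below are full tensor contractions, so they are invariant under
linear changes of $x$ and the dual changes of $\theta$. After each integration
by parts, we evaluate the integrand at a given point in coordinates in which
$\tau=I$ at that point. In such coordinates put
\[
 Z_{ijk}=T_{ijl}F_{lk},\qquad Z'_{ijk}=\tfrac12(Z_{ijk}+Z_{ikj}).
\]
Since $P$ is symmetric, $\langle P,Z\rangle=\langle P,Z'\rangle$.

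Let $W$ be the left side of~\eqref{eq:weighted}, that is,
$W=\E\tr(\tau\nabla^2\varphi\,\tau\,F\tau F)$. By~\eqref{eq:dirichlet},
\[
 \E\tr\bigl((\Lambda\tau)\,F\tau F\bigr)
 =\E\tr\bigl(D_k\tau\;\partial_k(F\tau F)\bigr)
 =\E\bigl[2\langle P,Z\rangle+Z_{ijk}Z_{ikj}\bigr].
\]
Also $\tr(QF\tau F)=|Z|^2$ and $|Z|^2+Z_{ijk}Z_{ikj}=2|Z'|^2$.
Lemma~\ref{lem:MA} therefore gives
\begin{equation}\label{eq:first}
 W=\E\bigl[\,|F|^2-2\langle P,Z'\rangle-2|Z'|^2\,\bigr].
\end{equation}
On the other hand, \eqref{eq:u} and~\eqref{eq:commutator} give
\begin{equation}\label{eq:second}
 \E\langle F,U\rangle
 =\E\bigl[F_{ij}\tau_{jl}(\tau F)_{il}+D_lF_{ij}\;D_j(\tau F)_{il}\bigr]
 =\E\bigl[\,|F|^2+\langle P,Z'\rangle+|P|^2\,\bigr].
\end{equation}
Combining~\eqref{eq:first} and~\eqref{eq:second}, we obtain
\[
 W=\E\bigl[\,|U|^2-|U-F|^2-2|P+Z'|^2\,\bigr]\le\E|U|^2
 =\E[\partial_ju_i\,\partial_iu_j].
\]
Finally, $w_g=u\cdot\nabla\varphi-\nabla\cdot u$ by~\eqref{eq:dirichlet}.
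Ordinary integration by parts in $x$ yields
\[
 \E(w_g-e\cdot\nabla\varphi)^2
 =\E\bigl[\partial_ju_i\,\partial_iu_j+(u-e)\cdot\nabla^2\varphi\,(u-e)\bigr].
\]
The last term is nonnegative, which proves~\eqref{eq:weighted}.
\end{proof}

\begin{lemma}[Density]\label{lem:density}
Every function in $L^2(\pi)$ that is orthogonal to the affine functions is an
$L^2(\pi)$-limit of functions $w_g$ with $g\in C_c^\infty(\R^n)$.
\end{lemma}

The proof is a cutoff argument and is given in Appendix~\ref{app:density}.

%==========================================================
\section{Fisher information under Gaussian smoothing}\label{sec:fisher}
%==========================================================

We now apply Proposition~\ref{prop:sos} to a Gaussian convolution. Let $X$
have density $e^{-V}$, where $V$ is smooth, $\nabla^2V$ is bounded, and
$\nabla^2V\succeq\kappa I$ with $0<\kappa\le1$. Let $G$ be an independent
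standard Gaussian, and let $e^{-\varphi}$ be the density of $Y=X+G$. The
conditional law $\nu_y$ of $X$ given $Y=y$ has density proportional to
$e^{-V(x)-|x-y|^2/2}$. Differentiation gives
\begin{equation}\label{eq:tweedie}
 \int x\,\dd\nu_y=y-\nabla\varphi(y),\qquad
 \nabla^2\varphi(y)=I-\Cov(\nu_y).
\end{equation}
The Brascamp--Lieb inequality~\cite{BL} gives
$\Cov(\nu_y)\preceq I/(1+\kappa)$, so that
$\frac\kappa2I\preceq\nabla^2\varphi\preceq I$. We write
\[
 J=\E\nabla^2\varphi(Y)=\E\bigl[\nabla\varphi(Y)\nabla\varphi(Y)^{\top}\bigr],
 \qquad S=\Cov(Y),\qquad L=1+\log(12n/\kappa).
\]

\subsection{Third derivatives of the smoothed potential}

\begin{lemma}[Third-derivative bound]\label{lem:third}
Let $B_1,\dots,B_n$ be symmetric matrices, let $\tau$ be positive definite,
and let $r>0$. At every point $y$,
\[
 \sum_{i}\tr\bigl(\partial_i\nabla^2\varphi\;B_i\bigr)
 \le L\,\tr(\nabla^2\varphi\;A),\qquad
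 A:=r\tau+\frac1r\sum_iB_i\tau^{-1}B_i .
\]
\end{lemma}

\begin{proof}
Fix $y$. Consider the stationary Langevin diffusion and the matrix process
\begin{gather*}
 \dd X_t=\bigl(y-X_t-\nabla V(X_t)\bigr)\dd t+\sqrt2\,\dd W_t,\qquad X_0\sim\nu_y,\\
 \dot\Phi_t=-\nabla^2V(X_t)\,\Phi_t,\qquad\Phi_0=I .
\end{gather*}
The Jacobian of $X_t$ with respect to $X_0$ is $e^{-t}\Phi_t$, and
$\|\Phi_t\|_{\mathrm{op}}\le1$ because $V$ is convex. If $P_t$ is the
semigroup of the diffusion, then
$\Cov_{\nu_y}(a,b)=\int_0^\infty\E_{\nu_y}[\nabla a\cdot\nabla P_tb]\,\dd t$.
For linear $a$ and $b$ this gives the Helffer--Sj\"ostrand
representation~\cite{HS} $\Cov(\nu_y)=\int_0^\infty e^{-t}\,\E\Phi_t\,\dd t$.
By~\eqref{eq:tweedie},
\begin{equation}\label{eq:psd-average}
 \nabla^2\varphi(y)=\int_0^\infty e^{-t}\,\E M_t\,\dd t,\qquad
 M_t:=I-\tfrac12(\Phi_t+\Phi_t^\top),\qquad 0\preceq M_t\preceq2I .
\end{equation}

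The matrix $M_t$ is a function of the path on $[0,t]$, and this function does
not involve $y$. By Girsanov's theorem, replacing $y$ by $y+b$ multiplies the
law of the path by
\[
 \frac{e^{b\cdot X_0}}{\E e^{b\cdot X_0}}\,
 \exp\Bigl(\frac{b\cdot W_t}{\sqrt2}-\frac{t|b|^2}4\Bigr).
\]
Since $M_t$ is bounded, we may differentiate at $b=0$:
\begin{equation}\label{eq:third-rep}
 \partial_i\nabla^2\varphi(y)=\int_0^\infty e^{-t}\,\E[\xi_{t,i}M_t]\,\dd t,
 \qquad \xi_t:=X_0-\E X_0+W_t/\sqrt2 .
\end{equation}

Put $\tilde B_i=A^{-1/2}B_iA^{-1/2}$. From $A^{-1}\preceq\tau^{-1}/r$ we get
$\sum_i\tilde B_i^2\preceq I$. Let $\Omega_t$ be the largest eigenvalue of
$\sum_i\xi_{t,i}\tilde B_i$. We use two known inequalities. First, if a random
vector has a log-concave density with respect to the standard Gaussian, then
convex functions of its centred version have expectation at most their
Gaussian expectation~\cite{Harge}. This applies to $X_0$, which is independent
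of $W$. Second,
$\E\tr\exp(s\sum_iG_i\tilde B_i)\le ne^{s^2/2}$ whenever
$\sum_i\tilde B_i^2\preceq I$~\cite{Tropp}. The trace exponential is convex,
so these inequalities give
\[
 \E e^{\Omega_t}\le n\,e^{1/2+t/4},\qquad
 \int_0^\infty e^{-t}\,\E e^{\Omega_t}\,\dd t\le3n .
\]
Now $\sum_i\xi_{t,i}B_i\preceq\Omega_tA$ and
$\Omega_t\le(L-1)+e^{\Omega_t-(L-1)}$.
Equations~\eqref{eq:psd-average} and~\eqref{eq:third-rep} therefore imply
\[
 \sum_i\tr(\partial_i\nabla^2\varphi\,B_i)
 \le(L-1)\tr(\nabla^2\varphi\,A)+6n\,e^{-(L-1)}\tr A .
\]
The last term equals $\frac\kappa2\tr A$, which is at most
$\tr(\nabla^2\varphi\,A)$.
\end{proof}

\subsection{The trace bound}

\begin{theorem}[Fisher information and covariance]\label{thm:fisher}
Under the assumptions of this section,
\[
 \tr(JSJ)\le5L^2n .
\]
\end{theorem}

\begin{proof}
Translate so that $\E Y=0$, and apply Section~\ref{sec:moment} to the law of
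$Y$. Let $e_i$ be the $i$th column of $SJ$, and set
\[
 w_i(y)=e_i\cdot\nabla\varphi(y)-(S^{-1}e_i)\cdot y .
\]
Since $\E\nabla\varphi=0$ and $\E[Y\nabla\varphi^\top]=I$, each $w_i$ is
orthogonal to the affine functions. With $\Xi:=\tr(JSJ)$ we have
\begin{equation}\label{eq:limits}
 \sum_i\E[w_i\,\partial_i\varphi]=\Xi-\tr J\ge\Xi-n,\qquad
 \sum_i\E(w_i-e_i\cdot\nabla\varphi)^2=\sum_ie_i\cdot S^{-1}e_i=\Xi .
\end{equation}
Let $g_1,\dots,g_n\in C_c^\infty(\R^n)$. Use~\eqref{eq:divdiv}, then
Lemma~\ref{lem:third} at each point with $r=2L$, and
finally~\eqref{eq:trace-n} and~\eqref{eq:weighted}. The result is
\[
 \sum_i\E[w_{g_i}\partial_i\varphi]
 =\sum_i\E\tr(\partial_i\nabla^2\varphi\,B_{g_i})
 \le2L^2n+\frac12\sum_i\E(w_{g_i}-e_i\cdot\nabla\varphi)^2 .
\]
By Lemma~\ref{lem:density} we may let $w_{g_i}\to w_i$ in $L^2$.
Then~\eqref{eq:limits} gives $\Xi-n\le2L^2n+\Xi/2$. Hence
$\Xi\le(4L^2+2)n\le5L^2n$.
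\end{proof}

\begin{remark}[The role of the moment map]
The weight $\tau$ enters through the exact identity~\eqref{eq:trace-n}. With
the constant weight $S$ in its place, the corresponding term would be
$\tr(SJ)$. In the application below, this is the very quantity that has to be
bounded.
\end{remark}

%==========================================================
\section{Sampling segments in a convex body}\label{sec:segments}
%==========================================================

We return to the body $K$ and turn Theorem~\ref{thm:fisher} into a sampling
procedure. Fix $\eta\in(0,1/4]$ and set
\begin{equation}\label{eq:parameters}
 \zeta=\frac{1/2-\varepsilon}{8},\qquad
 \alpha=\Bigl(\frac{\zeta\eta^2}2\Bigr)^2,\qquad
 \kappa_0=\frac{\zeta}{2n}.
\end{equation}
From here on, $C$ and $c$ denote positive constants that depend only on $d$
and $\varepsilon$. We use Borell's lemma~\cite{Borell} in the following form.
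If a ball of radius $r$ in some norm has $\mu$-measure at least $2/3$, then for
$s\ge1$ the complement of the concentric ball of radius $sr$ has measure at
most $2^{-s/2}$.

\subsection{A Euclidean norm adapted to the body}
We first replace $\mu$ by a smooth measure. Multiplying its density by
$e^{-\kappa_0|x|^2}$ and normalizing changes it by at most $\kappa_0n=\zeta/2$
in total variation. Convolve the result with $\mathcal N(0,\sigma^2I)$, where
$\sigma\le1$ is so small that this causes a further change of at most
$\zeta/2$. We obtain a measure $\tilde\mu=e^{-V}\dd x$ with $V$ smooth. The
computation in~\eqref{eq:tweedie} and the Brascamp--Lieb inequality give
$\nabla^2V\succeq2\kappa_0I/(1+2\kappa_0\sigma^2)$. Thus
\begin{equation}\label{eq:mutilde}
 \TV(\tilde\mu,\mu)\le\zeta,\qquad
 \kappa_0I\preceq\nabla^2V\preceq\sigma^{-2}I .
\end{equation}

\begin{proposition}[Adapted norm]\label{prop:position}
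Let $X\sim\tilde\mu$. There is a positive definite matrix $\Gamma$ such that
$\Gamma^{-1/2}X+G$ has Fisher information matrix $\alpha I$. The norm
$|v|_*:=|\Gamma^{-1/2}v|$ satisfies
\[
 |v|\le\kappa_0^{-1/2}|v|_*,\qquad
 \int|x|_*^2\,\dd\mu\le C\eta^{-8}\,n\log^2(n/\eta).
\]
\end{proposition}

\begin{proof}
Let $\mathsf h$ denote differential entropy. Consider the function
\[
 \Gamma\longmapsto\mathsf h(X+\Gamma^{1/2}G)-\tfrac\alpha2\log\det\Gamma
\]
on positive definite matrices. The vector $X$ has an independent Gaussian
summand of covariance $\sigma^2I$, so the entropy is at least
$\frac12\log\det(\sigma^2I+\Gamma)$. Since $0<\alpha<1$, the function tends to
infinity whenever an eigenvalue of $\Gamma$ tends to $0$ or to $\infty$. It
therefore has a minimizer. By de Bruijn's identity, the gradient of the
entropy is one half of the Fisher information matrix of $X+\Gamma^{1/2}G$. At
the minimizer this Fisher matrix equals $\alpha\Gamma^{-1}$, which is the
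first claim after a change of coordinates.

The Cram\'er--Rao inequality gives
$\Gamma/\alpha\preceq\Cov(X)+\Gamma$. As $\alpha\le1/2$, it follows that
$\Gamma\preceq\Cov(X)\preceq I/\kappa_0$. This proves the comparison of norms.

Put $\Theta=\max(1,\tr\Gamma^{-1})$, and note that
$\tr\Gamma^{-1}=\int|x|_*^2\,\dd\mu$. The vector $\Gamma^{-1/2}X$ satisfies
the assumptions of Section~\ref{sec:fisher} with $\kappa=\kappa_0/\Theta$.
Theorem~\ref{thm:fisher} with $J=\alpha I$ gives
\[
 \E|X-\E X|_*^2\le\tr S\le r^2:=5\alpha^{-2}n\bigl(1+\log(12n\Theta/\kappa_0)\bigr)^2 .
\]
The ball $\{|x-\E X|_*\le2r\}$ thus has $\mu$-measure at least
$3/4-\zeta\ge2/3$. By Borell's lemma, and because $\mu$ is centred,
\[
 \int|x|_*^2\,\dd\mu\le\int|x-\E X|_*^2\,\dd\mu\le Cr^2 .
\]
Hence $\Theta\le C\eta^{-8}n\log^2(n\Theta)$. Using
$\log^2\Theta\le C\sqrt\Theta$, we first find that $\Theta$ is bounded by a
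polynomial in $n/\eta$. Inserting this bound in the logarithm completes the
proof.
\end{proof}

\subsection{Approximate translations}
Translating a uniform point may take it out of the body. Instead, we translate
a noisy observation of the point and transport its conditional law.

\begin{lemma}[Approximate translation]\label{lem:translate}
For every $w$ with $|w|_*\le1$ there is a random pair $(X,X')$ with
$X\sim\tilde\mu$ such that
\[
 \E|X'-X-w|_*^2\le2\sqrt\alpha\,|w|_*^2,
\]
and, for each $s\in[0,1]$, the law of $X+s(X'-X)$ is within $|w|_*$ of
$\tilde\mu$ in total variation.
\end{lemma}

\begin{proof}
Work in the coordinates $\Gamma^{-1/2}x$, with the notation of
Section~\ref{sec:fisher}. Then $|\cdot|_*$ is the standard norm and
$J=\alpha I$. Draw $Y$. Given $Y=y$, draw $(X,X')$ from the optimal coupling
of $\nu=\nu_y$ and $\nu'=\nu_{y+w}$ for the quadratic cost. Then $X$ has the
required law.

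Let $m$ and $m'$ be the means of $\nu$ and $\nu'$. Since $\dd\nu'/\dd\nu$ is
proportional to $e^{w\cdot x}$, equation~\eqref{eq:tweedie} gives
\begin{gather*}
 \KL(\nu'\|\nu)+\KL(\nu\|\nu')=w\cdot(m'-m)=|w|^2-\Delta(y),\\
 \Delta(y):=\int_0^1w\cdot\nabla^2\varphi(y+sw)\,w\,\dd s\ge0 .
\end{gather*}
Both measures have potentials with Hessian at least $I$. Talagrand's
inequality $W_2^2\le2\KL$ therefore holds with either one as the reference
measure~\cite{OV}. Averaging the two inequalities gives
$W_2^2(\nu,\nu')\le w\cdot(m'-m)$. Consequently,
\[
 \E\bigl[|X'-X-w|^2\,\big|\,Y=y\bigr]
 =W_2^2(\nu,\nu')-2w\cdot(m'-m)+|w|^2\le\Delta(y).
\]
By data processing from the Gaussian case, the likelihood ratio of $Y+sw$ with
respect to $Y$ has second moment at most $e^{|w|^2}\le e$. Also
$0\le w\cdot\nabla^2\varphi\,w\le|w|^2$. The Cauchy--Schwarz inequality now
gives
\[
 \E\Delta(Y)\le\sqrt e\,\bigl(|w|^2\;w\cdot Jw\bigr)^{1/2}\le2\sqrt\alpha\,|w|^2 .
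\]

Given $Y=y$, the law $\nu^s$ of $X+s(X'-X)$ is the displacement interpolation
from $\nu$ to $\nu'$. Relative entropy with respect to a log-concave measure
is convex along such interpolations~\cite{McCann}. Hence
$\KL(\nu^s\|\nu)\le s\KL(\nu'\|\nu)\le|w|^2$. Apply Pinsker's inequality and
average over $y$.
\end{proof}

\subsection{Exact and approximate probes}
Let $H(t,v)=t^dh(v/t)$ be the homogenization of $h$. It is a homogeneous
polynomial of degree $d$ on $\R\times\R^n$, and $h(x^*)=H(1,x^*)$. Define
\begin{equation}\label{eq:norm}
 R=\max\Bigl\{1,\Bigl(\zeta^{-1}\!\int|x|_*^2\,\dd\mu\Bigr)^{1/2}\Bigr\},
 \qquad \|(t,v)\|=\frac R\eta\,|t|+|v|_* .
\end{equation}
Proposition~\ref{prop:position} gives $R\le C\eta^{-4}\sqrt n\log(n/\eta)$.

A \emph{probe of step $\lambda$} for $z=(t,v)$ is a random pair $(X,u)$ such
that, for every $s\in[0,1]$, the law of $X+s\lambda u$ is within $2\zeta$ of
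$\mu$ in total variation. Its \emph{endpoint} is $z'=(t,tX+u)$. The
restriction of $h$ to the segment determines the value of $H$ at the endpoint:
\begin{equation}\label{eq:endpoint}
 h(X+s\lambda u)=\sum_{k=0}^dp_ks^k
 \quad\Longrightarrow\quad
 H(z')=\sum_{k=0}^dp_k\,t^{d-k}\lambda^{-k}.
\end{equation}

\begin{proposition}[Two kinds of probes]\label{prop:probes}
Every $z$ with $\|z\|\le1$ has
\begin{enumerate}
\item[(a)] an \textbf{exact probe}, of step
$\lambda_0=\zeta\sqrt{\kappa_0}/(5n)\ge cn^{-3/2}$, for which $z'=z$;
\item[(b)] an \textbf{approximate probe}, of step $\zeta$, for which
$\Prob(\|z-z'\|>2\eta)\le3\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $X\sim\mu$ and $u=v-tX$. The point $X+s\lambda_0u$ is uniform on
$K'=(1-s\lambda_0t)K+s\lambda_0v$. We have $|t|\le1$, and $v\in|v|K$ because
$K$ contains the unit ball. Thus $K$ and $K'$ both lie in
$K''=(1+\lambda_0(1+|v|))K$, and
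$\operatorname{vol}K'\ge(1-\lambda_0)^n\operatorname{vol}K$. Comparing both
uniform measures with that of $K''$ bounds their distance by
$n\lambda_0(3+2|v|)\le5n\lambda_0\kappa_0^{-1/2}=\zeta$.

(b) Apply Lemma~\ref{lem:translate} with $w=\zeta v$, and put
$u=(X'-X)/\zeta$. By~\eqref{eq:mutilde}, this is a probe of step $\zeta$. Its
defect is $z-z'=(0,v-u-tX)$. Markov's inequality gives
\[
 \Prob(|v-u|_*>\eta)\le2\sqrt\alpha/\eta^2=\zeta,\qquad
 \Prob(|X|_*>R)\le\zeta+\TV(\tilde\mu,\mu)\le2\zeta .
\]
Since $|t|\le\eta/R$, the defect has norm at most $2\eta$ outside these two
events.
\end{proof}

%==========================================================
\section{Estimators and error analysis}\label{sec:error}
%==========================================================

An approximate probe evaluates $H$ near $z$ with constant amplification. An
exact probe evaluates $H$ at $z$ with polynomial amplification. We use
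approximate probes recursively until the remaining correction has so small a
coefficient that exact probes can evaluate it.

\subsection{The correction identity}
Let $\mathcal L_0,\dots,\mathcal L_d$ be the Lagrange basis polynomials for
the nodes $0,1/d,\dots,1$, and put
$c_j=2^d(\mathcal L_j(0)-\mathcal L_j(2\eta))$.

\begin{lemma}[Correction]\label{lem:correction}
We have $\sum_j|c_j|\le C\eta$. If $\|z\|\le1$ and $\|z-z'\|\le2\eta$, then
\begin{equation}\label{eq:correction}
 H(z)=H(z')+\sum_{j=0}^dc_jH(z_j),\qquad
 z_j:=\frac12\Bigl(z-\frac jd\cdot\frac{z-z'}{2\eta}\Bigr),
\end{equation}
and $\|z_j\|\le1$ for every $j$.
\end{lemma}

\begin{proof}
The first claim holds because the $\mathcal L_j$ are Lipschitz on $[0,1]$, and
the last follows from the triangle inequality. The polynomial
$g(s)=H(z-s(z-z')/(2\eta))$ has degree at most $d$. It satisfies $g(0)=H(z)$,
$g(2\eta)=H(z')$ and $g(j/d)=2^dH(z_j)$. Lagrange interpolation
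gives~\eqref{eq:correction}.
\end{proof}

\subsection{Decoding one segment}
Let $m=\lceil(d+1)/\zeta\rceil$. Given a probe, query $f$ at the points
$x_k=X+(k/m)\lambda u$, $k=1,\dots,m$. The \emph{agreement} of a univariate
polynomial $q$ is the fraction of indices $k$ with $|q(k/m)-f(x_k)|\le\delta$.
Choose $q$ of degree at most $d$ with the largest agreement $a$, and give it
the weight
\[
 \omega=(a-\tfrac12-\zeta)_+\in[0,\tfrac12].
\]
For the analysis, let $b$ be the agreement of the true restriction
$p(s)=h(X+s\lambda u)$. We call the segment \emph{decoded} if
$a+b\ge1+2\zeta$.

\begin{lemma}[Accuracy and weights]\label{lem:decode}
We have $\E b\ge1-\varepsilon-2\zeta$. If the segment is decoded, then all
coefficients of $p-q$ are at most $C\delta$ in absolute value, and
$\omega\ge b-\frac12-\zeta$. If it is not decoded, then
$-\omega\ge b-\frac12-\zeta$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:close} and the definition of a probe.
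On a decoded segment, $|p-q|\le2\delta$ at no fewer than $2\zeta m\ge d+1$ of
the nodes $k/m$. Interpolation at these nodes bounds the coefficients, and
$a\ge b$ gives the bound on $\omega$. On a segment that is not decoded,
$2b\le a+b<1+2\zeta$. Hence $\frac12+\zeta-b$ is positive and exceeds
$a-\frac12-\zeta$, so it is at least $\omega$.
\end{proof}

\subsection{The recursive estimator}
Let $M_0=\lceil\zeta^{-2}\log((d+1)/\zeta)\rceil$. A \emph{weighted median} of
a list is an entry such that the smaller entries and the larger entries each
carry at most half of the total weight. All draws and recursive calls in
Algorithm~\ref{alg:est} use fresh randomness.

\begin{algorithm}[ht]
\caption{$\Est(z,\ell,M)$, an estimator of $H(z)$}\label{alg:est}
\textbf{Input:} $z=(t,v)$ with $\|z\|\le1$, depth $\ell\ge0$, number of trials $M$.\\
\For{$i=1,\dots,M$}{
 Draw a probe for $z$, exact if $\ell=0$ and approximate if $\ell\ge1$, with
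 step $\lambda$ and endpoint $z'$\;
 Query its segment and compute the polynomial $q(s)=\sum_kq_ks^k$ and the
 weight $\omega_i$\;
 Set $y_i=\sum_kq_kt^{d-k}\lambda^{-k}$\;
 \If{$\ell\ge1$ and $\|z-z'\|\le2\eta$}{
  Add $\sum_{j=0}^dc_j\,\Est(z_j,\ell-1,M_0)$ to $y_i$, with $z_j$ as
  in~\eqref{eq:correction}\;
 }
}
Return a weighted median of $y_1,\dots,y_M$ with weights $\omega_1,\dots,\omega_M$\;
\end{algorithm}

\begin{proposition}[Error recursion]\label{prop:recursion}
There is $C_1\ge2$, depending only on $d$ and $\varepsilon$, such that the
numbers
\[
 E_0=C_1n^{3d/2},\qquad E_\ell=C_1+C_1\eta\,E_{\ell-1}
\]
satisfy, for all $\|z\|\le1$, $\ell\ge0$ and $M\ge1$,
\[
 \Prob\bigl(|\Est(z,\ell,M)-H(z)|>E_\ell\,\delta\bigr)\le e^{-2\zeta^2M}.
\]
\end{proposition}

\begin{proof}
We use induction on $\ell$. For $\ell\ge1$, call a trial \emph{spoiled} if
$\|z-z'\|>2\eta$, or if one of its recursive calls has error larger than
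$E_{\ell-1}\delta$. For $\ell=0$ no trial is spoiled. Apply
Proposition~\ref{prop:probes}(b), and apply the induction hypothesis
conditionally on the probe. A trial is then spoiled with probability at most
\[
 3\zeta+(d+1)e^{-2\zeta^2M_0}\le4\zeta .
\]

Call a trial \emph{good} if its segment is decoded and it is not spoiled. By
Lemma~\ref{lem:decode}, \eqref{eq:endpoint} and $|t|\le1$, the initial value
of $y_i$ in a good trial is within $C\lambda^{-d}\delta$ of $H(z')$. For
$\ell=0$ we have $z'=z$ and $\lambda^{-1}\le Cn^{3/2}$. For $\ell\ge1$ we have
$\lambda=\zeta$, and by Lemma~\ref{lem:correction} the added term is within
$C\eta E_{\ell-1}\delta$ of $H(z)-H(z')$. In both cases
$|y_i-H(z)|\le E_\ell\delta$, provided $C_1$ is large enough.

Let $\sigma_i=\omega_i$ for a good trial and $\sigma_i=-\omega_i$ otherwise.
Since $2\omega_i\le1$, Lemma~\ref{lem:decode} gives
\[
 \sigma_i\ge b_i-\tfrac12-\zeta-\mathbf 1\{\text{trial $i$ is spoiled}\},
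 \qquad
 \E\sigma_i\ge\tfrac12-\varepsilon-7\zeta=\zeta .
\]
The $\sigma_i$ are independent and lie in $[-\frac12,\frac12]$. By Hoeffding's
inequality, their sum is positive with probability at least
$1-e^{-2\zeta^2M}$. On this event the good trials carry more than half of the
weight, so every weighted median is within $E_\ell\delta$ of $H(z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
Set $\eta_0=C_1^{-2}$, so that $C_1\eta\le\sqrt\eta\le\frac12$ for
$\eta\le\eta_0$. With
\[
 \ell=\Bigl\lceil\frac{3d\log n}{\log(1/\eta)}\Bigr\rceil
\]
we obtain $E_\ell\le2C_1+\eta^{\ell/2}E_0\le3C_1$. Let
$N=\|(1,x^*)\|=R/\eta+|x^*|_*$. The mitigator returns
\[
 \hat y=N^d\,\Est\bigl((1,x^*)/N,\ \ell,\ \lceil\zeta^{-2}\log(1/\beta)\rceil\bigr).
\]
By homogeneity and Proposition~\ref{prop:recursion},
$|\hat y-h(x^*)|\le3C_1N^d\delta$ with probability at least $1-\beta$.

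Let $\rho=\eta^{-5}\sqrt n\log(n/\eta)$ and $\Ecal=\{x:|x|_*\le\rho\}$. Since
$R\le C\eta\rho$, we have $N\le C\rho(1+\|x^*\|_\Ecal)$, which proves~(c). The
ball $\{|x|_*\le R\}$ has measure at least $1-\zeta$, and
$\rho/R\ge c/\eta$. Borell's lemma gives~(a).

Each trial makes $m$ queries of its own and starts at most $(d+1)M_0$ trials
at the next level. The total is at most $C^{\ell+1}\log(1/\beta)$, which
proves~(b) after enlarging $C$. The probes and the points $z_j$ are generated
without reference to $f$, so the mitigator is nonadaptive. \qed

\begin{remark}[Points far from the ellipsoid]
For any $x^*\in K$, the pair $X\sim\mu$, $u=x^*-X$ is a probe of step
$\zeta/n$ with endpoint $(1,x^*)$. Indeed, each point of the segment is
uniform on a subset of $K$ of relative volume at least $1-\zeta$. This is the
direct extrapolation towards $x^*$ that underlies~\cite{GSVV}. The depth-zero
analysis applies to it and gives amplification $Cn^d$ for every
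$\varepsilon<1/2$. Choosing the better of the two bounds at each input
therefore also attains the worst-case order in
Proposition~\ref{prop:lower}(b).
\end{remark}

%==========================================================
\section{Conclusion}\label{sec:conclusion}
%==========================================================

We asked how much accuracy is lost when a backdoor is removed from an
approximately polynomial model with only a few queries. On every convex body,
and outside a small set of inputs determined by the body, the optimal loss has
exponent $d/2$ in the dimension. A constant number of queries comes
arbitrarily close to this exponent, and no number of queries improves it. The
geometric reason is that every convex body has a linear position of typical
radius about $\sqrt n$ in which its Gaussian smoothing has small Fisher
information in all directions.

Two questions are not answered here. The first is whether constantly many
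queries can give amplification $O(n^{d/2})$ without any additional factor. The
second is whether the adapted norm and the random segments can be generated in
polynomial time from a membership oracle for the body. We have also made no
attempt to optimize the dependence of the constants on the degree.

%==========================================================
\appendix
\section{Proof of Lemma~\ref{lem:density}}\label{app:density}
%==========================================================

It suffices to show that a function $a\in L^2(\pi)$ orthogonal to all $w_g$ is
affine. Such a function is a distributional solution of a fourth-order
elliptic equation with smooth coefficients, so it is smooth.
By~\eqref{eq:divdiv},
\begin{equation}\label{eq:orth}
 \E\tr(\nabla^2a\,\tau\,\nabla^2g\,\tau)=0\qquad\text{for all }g\in C_c^\infty(\R^n).
\end{equation}
In this proof, constants may depend on $a$, $\pi$ and $n$. Let $\chi_0$ be
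smooth with values in $[0,1]$, equal to one on the unit ball and to zero
outside the ball of radius two. For $r\ge1$ put $\chi(x)=\chi_0(x/r)$ and
\[
 I_r=\E\bigl[\chi^4\,\|\tau^{1/2}\nabla^2a\,\tau^{1/2}\|_{\mathrm{HS}}^2\bigr],
 \qquad
 N_r=\E\bigl[\chi^2\,\nabla a\cdot\tau\nabla a\bigr].
\]

\emph{Step 1 (second derivatives).} Take $g=\chi^4a$ in~\eqref{eq:orth}. The
matrix $\tau$ is bounded, $|\nabla\chi^4|\le C\chi^3/r$, and
$|\nabla^2\chi^4|\le C\chi^2/r^2$. The Cauchy--Schwarz inequality gives
$I_r\le C\sqrt{I_r}\,(r^{-1}\sqrt{N_r}+r^{-2})$, and hence
\begin{equation}\label{eq:Ir}
 I_r\le Cr^{-2}N_r+Cr^{-4}.
\end{equation}

\emph{Step 2 (first derivatives).} By~\eqref{eq:dirichlet} with $b=\chi^2a$,
\[
 N_r=\E[\chi^2a\,x\cdot\nabla a]-\E[\chi^2a\tr(\tau\nabla^2a)]
 -2\,\E[\chi a\,\nabla\chi\cdot\tau\nabla a].
\]
The second term is at most $C\sqrt{I_r}$ in absolute value, and the third is
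at most $Cr^{-1}\sqrt{N_r}$. Integration by parts and the linear growth of
$\nabla\varphi$ bound the first term:
\[
 \tfrac12\,\E\bigl[a^2\bigl(\chi^2\,x\cdot\nabla\varphi-\nabla\cdot(\chi^2x)\bigr)\bigr]
 \le C\,\E\bigl[a^2(1+|x|^2)\mathbf 1\{|x|\le2r\}\bigr]=o(r^2).
\]
The last equality holds by dominated convergence. Therefore
$N_r\le o(r^2)+C\sqrt{I_r}$.

\emph{Step 3 (conclusion).} Substituting in~\eqref{eq:Ir} gives
$I_r\le o(1)+Cr^{-2}\sqrt{I_r}$, so $I_r\to0$ as $r\to\infty$. Since $\tau$ is
positive definite, $\nabla^2a=0$ everywhere, and $a$ is affine. \qed

%==========================================================
\end{document}
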